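\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\tS}{\tilde{\mathcal{S}}}
\newcommand{\one}{\mathbf{1}}

\title[Strong Randomized Equilibria: A Short Proof]{A Short Proof of the Existence of Strong Randomized Equilibria in Mean-Field Games of Optimal Stopping with Discrete Common Noise}
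\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ferrari and Pajola proved that a mean-field game of optimal stopping has a strong randomized equilibrium when the common noise is generated by a countable partition and the rewards satisfy suitable continuity conditions. We give a short proof of their theorem, for finite or infinite horizon, from Brouwer's fixed point theorem, the parallelogram law and basic measure theory. With one more lemma, we also remove their structural hypothesis on the rewards. For the same common noise and an integrable running reward, it suffices that the discounted terminal reward be optional, of class (D) and upper semicontinuous in expectation, and that the expected reward be continuous in the mean-field term, uniformly over stopping times.
\end{abstract}

\maketitle

\textbf{Keywords}: mean-field game of optimal stopping, randomized stopping time, common noise, Brouwer's fixed point theorem, convex combinations

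\smallskip
\textbf{AMS subject classification}: 91A16, 60G40, 91A55

\section{Introduction}

Mean-field games, which originate in \cite{HMC} and \cite{LL}, describe large populations in which each agent reacts to the distribution of the others' choices. In a mean-field game of optimal stopping the choice is a stopping time. If there is a common noise, the mean-field term is a random probability measure, and at equilibrium it must equal the conditional law of an optimal stopping time. An equilibrium is called strong if the probability space is given in advance and the mean-field term is measurable with respect to the common noise.

Ferrari and Pajola \cite{FP} showed that a strong equilibrium in randomized stopping times exists if the common noise is generated by a countable partition and the rewards depend continuously on the mean-field term through an auxiliary continuous process. Their proof has two stages. The first, which follows He, Tan and Zou \cite{HTZ}, obtains $\varepsilon$-equilibria from the Bank--El Karoui representation \cite{BEK}, a stability theorem for that representation, a perturbation of hitting times and Schauder's theorem. The second lets $\varepsilon\to0$ by means of the Baxter--Chacon compactness theorem \cite{BC}, a joint convergence in law and Skorokhod's representation theorem.

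Our main contribution is a proof of the same theorem (Theorem \ref{thm:FP} below) that uses none of these tools. It rests on the fact that, for a fixed mean-field term, both the reward and the conditional law of a strategy are affine under mixing.

We use this fact twice. First, finitely many strategies contain an $\varepsilon$-best response to every mean-field term, and Brouwer's theorem selects a mixture of them that is an $\varepsilon$-equilibrium. Second, we let $\varepsilon\to0$ and freeze the mean-field term at a limit point $m^*$. What remains is a sequence of strategies that is asymptotically optimal against $m^*$ and whose conditional laws tend to $m^*$. Both properties survive if each strategy is replaced by a mixture of later ones, and the parallelogram law provides such mixtures that converge \emph{almost surely} on the given space. Dominated convergence then shows that the limit is an equilibrium.

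Almost sure convergence also gives more. Combined with a lattice inequality, it shows that the auxiliary process, the boundedness of the terminal reward and the hypotheses on its paths can all be dropped (Theorem \ref{thm:general}). We keep the countable partition, the continuity of the expected reward in the mean-field term, uniformly over stopping times, and the standing assumption of \cite{FP} on integrability and semicontinuity in expectation. We do not treat the comparative statics of \cite{FP}. Also, our $\varepsilon$-equilibria are randomized, so we do not recover the non-randomized ones of \cite{HTZ}.

Mean-field games of optimal stopping were studied early on in \cite{CDL17} and \cite{Nutz}, and the compactness offered by a discrete common noise was exploited in \cite{CDL16}. Apart from \cite{FP}, the closest existence results known to us concern diffusion models without common noise. They use occupation measures \cite{BDT}, singular controls \cite{DDFX} or reflected backward equations \cite{CDD}. In particular, \cite{CDD} applies the Kakutani--Fan--Glicksberg theorem directly to a weakly compact set of randomized strategies. Adapting that route to the present game would call for a compact topology on the strategies, the existence of best responses, a closed graph property and a set-valued fixed point theorem in infinite dimensions. Our argument needs none of these: the only fixed point is that of an explicit continuous map of a simplex.

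The individual devices are classical. Randomized stopping times are treated as increasing processes in $\mathbb{L}^2$ in \cite{TV} and \cite{DMP}, and the closedness argument within Lemma \ref{lem:mix} is of the same kind as \cite[Lemma 2.4]{CDD}. Passing to convex combinations goes back to Mazur and to Koml\'os \cite{Komlos}; we use the Hilbert space argument recalled in \cite{BSV}. The reduction to Brouwer's theorem by a partition of unity is as in \cite{Browder}. Lemma \ref{lem:limsup} adapts an argument for maximizing supermodular functions (cf.\ \cite{MR}), and the lattice of stopping times is used for games of timing in \cite{CDL17}.

Section \ref{sec:problem} describes the game. Section \ref{sec:cont} contains the whole proof of the theorem of Ferrari and Pajola, and Section \ref{sec:usc} contains the extension.

\section{Formulation of the problem}\label{sec:problem}

\subsection{Preliminaries and notation}
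The setting is that of \cite{FP}. We are given a horizon $T\in[0,+\infty]$, a discount rate $\rho>0$, a probability space $(\Omega,\F,\pr)$ with a complete right-continuous filtration $(\F_t)_{t\in[0,T]}$, and a $\sigma$-algebra $\G\subseteq\F$, the common noise. The set of $[0,T]$-valued stopping times is $\St$. The interval $[0,T]$ is compact for the metric
\[
d_\rho(s,t):=|e^{-\rho s}-e^{-\rho t}|,\qquad e^{-\infty}:=0.
\]
Hence the space $\mathcal{P}([0,T])$ of probability measures is compact and metrizable for weak convergence. We write $\M$ for the space of $\G$-measurable random elements of $\mathcal{P}([0,T])$, up to a.s.\ equality, with the topology of convergence in probability.

Let $\tP:=\pr\otimes dv$ on $\Omega\times[0,1]$, with expectation $\tE$.

\begin{definition}
A \textbf{randomized stopping time} is a map $\tau:\Omega\times[0,1]\to[0,T]$, non-decreasing and left-continuous in its second variable, such that $\{\tau\le t\}\in\F_t\otimes\mathcal{B}_{[0,1]}$ for all $t\in[0,T]$. These maps form the set $\tS$.
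\end{definition}

We regard $\St$ as a subset of $\tS$. Conversely, each section $\tau(\cdot,v)$ of $\tau\in\tS$ lies in $\St$, since sections of product-measurable sets are measurable. The conditional law of $\tau$ given the common noise is denoted by
\[
\mu(\tau):=\mathcal{L}\big(\tau\,\big|\,\G\otimes\{\emptyset,[0,1]\}\big)\in\M .
\]

\subsection{The game and its equilibria}
The running and terminal rewards are functions $h,g:\Omega\times[0,T]\times\M\to\R$. An agent who faces $m\in\M$ and stops at time $t$ receives
\[
R^m_t:=\int_0^t e^{-\rho s}h(s,m)\,ds+e^{-\rho t}g(t,m).
\]
If $T=+\infty$, the value of $e^{-\rho t}g(t,m)$ at $t=+\infty$ is understood as its upper limit as $t\to+\infty$. The following standing assumption of \cite{FP} is in force throughout.

\begin{assumption}\label{ass}
For every $m\in\M$:
\begin{enumerate}
\item[(i)] $Y_t:=e^{-\rho t}g(t,m)$ is optional, the family $(Y_\theta)_{\theta\in\St}$ is uniformly integrable (class (D)), and $\limsup_n\E[Y_{\theta_n}]\le\E[Y_\theta]$ whenever a monotone sequence $(\theta_n)$ in $\St$ converges a.s.\ to $\theta\in\St$ (upper semicontinuity in expectation);
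\item[(ii)] $h(\cdot,m)$ is progressively measurable and $\E\int_0^Te^{-\rho t}|h(t,m)|\,dt<+\infty$.
\end{enumerate}
\end{assumption}

In particular $\sup_{\theta\in\St}\E|R^m_\theta|<+\infty$. Thus, for each $m$, the expected reward
\begin{equation}\label{eq:J}
J(\tau,m):=\tE[R^m_\tau]=\int_0^1\E\big[R^m_{\tau(\cdot,v)}\big]\,dv
\end{equation}
is a bounded function of $\tau\in\tS$, and we may define the \emph{regret}
\[
r(\tau,m):=\sup_{\sigma\in\tS}J(\sigma,m)-J(\tau,m)\in[0,+\infty).
\]

\begin{definition}
Let $\varepsilon\ge0$. A pair $(m,\tau)\in\M\times\tS$ is a \textbf{strong randomized $\varepsilon$-mean-field equilibrium} if $m=\mu(\tau)$ and $r(\tau,m)\le\varepsilon$. For $\varepsilon=0$ it is a \textbf{strong randomized mean-field equilibrium}.
\end{definition}

\section{Existence of equilibria under continuity conditions}\label{sec:cont}

We shall use the following two conditions.
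\begin{enumerate}
\item[(P)] $\G$ is generated by a finite or countable partition of $\Omega$.
\item[(C)] If $m_n\to m$ in $\M$, then $\sup_{\theta\in\St}|J(\theta,m_n)-J(\theta,m)|\to0$.
\end{enumerate}

Under (P), let $(A_i)_{i\in I}$ be the cells of positive probability. An element $m\in\M$ is determined by its values $m^i$ on these cells, and convergence in probability means weak convergence on each of them. So $\M=\mathcal{P}([0,T])^I$ is compact and metrizable, and
\begin{equation}\label{eq:mu}
\int\varphi\,d\mu^i(\tau)=\frac{\tE[\one_{A_i}\varphi(\tau)]}{\pr(A_i)},\qquad i\in I,\quad \varphi\in C([0,T],d_\rho).
\end{equation}
By \eqref{eq:J}, the supremum in (C) does not change if it is taken over $\tS$. Hence (C) gives
\begin{equation}\label{eq:unif}
m_n\to m\quad\Longrightarrow\quad\sup_{\tau\in\tS}|r(\tau,m_n)-r(\tau,m)|\to0 .
\end{equation}

\subsection{Mixtures of randomized stopping times}
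Let $\D$ be the convex set of adapted processes $\xi:\Omega\times[0,T]\to[0,1]$ with non-decreasing right-continuous paths and $\xi_T=1$. For $\tau\in\tS$, the distribution function $\xi^\tau_t(\omega):=\int_0^1\one_{\{\tau(\omega,v)\le t\}}\,dv$ belongs to $\D$. Conversely, for $\xi\in\D$, the quantile function $\tau^\xi(\omega,v):=\min\{t\in[0,T]:\xi_t(\omega)\ge v\}$ is non-decreasing and left-continuous in $v$, and
\begin{equation}\label{eq:quantile}
\{\tau^\xi\le t\}=\{(\omega,v):v\le\xi_t(\omega)\}.
\end{equation}
Therefore $\tau^\xi\in\tS$, and its distribution function is $\xi$.

The \emph{mixture} of $\tau_1,\dots,\tau_N\in\tS$ with weights $p$ in the simplex $\Delta_N:=\{p\in\R_+^N:\sum_jp_j=1\}$ is $\tau:=\tau^\xi$, where $\xi:=\sum_jp_j\xi^{\tau_j}$. For each $\omega$, the law of $\tau(\omega,\cdot)$ is the $p$-average of the laws of the $\tau_j(\omega,\cdot)$. Integrating first in $v$ and then in $\omega$, we obtain
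\begin{equation}\label{eq:affine}
\mu(\tau)=\sum_jp_j\,\mu(\tau_j)\qquad\text{and}\qquad r(\tau,m)=\sum_jp_j\,r(\tau_j,m)\quad\text{for all }m\in\M.
\end{equation}

\begin{lemma}\label{lem:mix}
For every sequence $(\tau_n)$ in $\tS$ there exist $\sigma\in\tS$ and, for each $n$, a mixture $\sigma_n$ of finitely many of $\tau_n,\tau_{n+1},\dots$, such that $\sigma_n\to\sigma$ $\tP$-a.s.
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the norm of $\mathbb{L}^2(\pr\otimes\rho e^{-\rho t}dt)$, and let $C_n\subseteq\D$ be the convex hull of $\{\xi^{\tau_k}:k\ge n\}$. The numbers $a_n:=\inf_{\zeta\in C_n}\|\zeta\|^2$ increase to some $a\le1$. Choose $\zeta^n\in C_n$ with $\|\zeta^n\|^2\le a+1/n$. For $k\ge n$ the midpoint of $\zeta^n$ and $\zeta^k$ lies in $C_n$, so
\[
\|\zeta^n-\zeta^k\|^2=2\|\zeta^n\|^2+2\|\zeta^k\|^2-4\big\|\tfrac12(\zeta^n+\zeta^k)\big\|^2\le4(a-a_n)+4/n .
\]
Thus $(\zeta^n)$ is Cauchy. The sets $C_n$ decrease, so the property $\zeta^n\in C_n$ is inherited by subsequences, and we may assume that $(\zeta^n)$ converges $\pr\otimes dt$-a.e.

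The process $\bar\zeta_t:=\limsup_n\zeta^n_t$ is adapted and non-decreasing. Put $\zeta_t:=\bar\zeta_{t+}$ for $t<T$ and $\zeta_T:=1$. Then $\zeta\in\D$, because the filtration is right-continuous. Each path of $\zeta$ differs from that of $\bar\zeta$ at countably many times at most, so $\zeta^n\to\zeta$ a.e.

Let $\sigma_n:=\tau^{\zeta^n}$ and $\sigma:=\tau^\zeta$. By \eqref{eq:quantile} and Fubini's theorem,
\[
\tE\big[d_\rho(\sigma_n,\sigma)\big]
=\tE\int_0^T\big|\one_{\{\sigma_n\le t\}}-\one_{\{\sigma\le t\}}\big|\,\rho e^{-\rho t}dt
=\E\int_0^T|\zeta^n_t-\zeta_t|\,\rho e^{-\rho t}dt\to0 .
\]
A further subsequence converges $\tP$-a.s.
\end{proof}

\subsection{Existence of strong randomized $\varepsilon$-mean-field equilibria}
The next result is the only fixed point argument in the paper.

\begin{proposition}\label{prop:eps}
Under Assumption \ref{ass}, (P) and (C), a strong randomized $\varepsilon$-mean-field equilibrium exists for every $\varepsilon>0$.
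\end{proposition}

\begin{proof}
The sets $\{m\in\M:r(\tau,m)<\varepsilon\}$, $\tau\in\tS$, are open by \eqref{eq:unif}, and they cover $\M$ by the definition of $r$. By compactness, those associated with some $\tau_1,\dots,\tau_N$ already cover $\M$. For $p\in\Delta_N$ let
\[
m_p:=\sum_jp_j\,\mu(\tau_j),\qquad w_j(p):=\big(\varepsilon-r(\tau_j,m_p)\big)^+ .
\]
The functions $w_j$ are continuous and have no common zero. By Brouwer's theorem, the continuous map $p\mapsto w(p)/\sum_jw_j(p)$ of $\Delta_N$ into itself has a fixed point $p$. At this point, $p_j>0$ implies $r(\tau_j,m_p)<\varepsilon$. By \eqref{eq:affine}, the mixture $\tau$ of $\tau_1,\dots,\tau_N$ with weights $p$ satisfies $\mu(\tau)=m_p$ and $r(\tau,m_p)<\varepsilon$.
\end{proof}

\subsection{Existence of strong randomized mean-field equilibria}
We state the theorem with its original hypotheses. Let $\mathcal{C}$ be the space of continuous real paths on $[0,T]\cap\R$, with the usual metric $d_{\mathcal{C}}$ of uniform convergence (on compact sets, if $T=+\infty$).

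\begin{theorem}[{Ferrari and Pajola \cite[Section 3.2]{FP}}]\label{thm:FP}
Let Assumption \ref{ass} and (P) hold, and let $e^{-\rho t}g(t,m)$ have a.s.\ left upper-semicontinuous paths for every $m\in\M$. Suppose also that:
\begin{enumerate}
\item[a)] there are a bounded continuous $\hat g:[0,T]\times\R\to\R$, a function $\hat h:[0,T]\times\mathcal{C}\to\R$ and continuous adapted processes $X^m$, $m\in\M$, such that
\[
h(t,m)=\hat h(t,X^m),\qquad g(t,m)=\hat g(t,X^m_t)\,\one_{\{t<+\infty\}};
\]
\item[b)] whenever $m_n\to m$ in $\M$,
\begin{align*}
\E\Big[d_{\mathcal{C}}(X^{m_n},X^m)&+\sup_{t\in[0,T]}e^{-\rho t}|g(t,m_n)-g(t,m)|\\
&+\int_0^Te^{-\rho t}|h(t,m_n)-h(t,m)|\,dt\Big]\to0 .
\end{align*}
\end{enumerate}
Then the game has a strong randomized mean-field equilibrium.
\end{theorem}

\begin{proof}
The expectation in b) bounds $|J(\theta,m_n)-J(\theta,m)|$ for every $\theta\in\St$, so (C) holds. The first two steps use only Assumption \ref{ass}, (P) and (C).

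\medskip\noindent\textit{Step a.} We freeze the mean-field term. Proposition \ref{prop:eps} gives $\tau_n\in\tS$ with $r(\tau_n,\mu(\tau_n))\le1/n$. Since $\M$ is compact, we may assume that $\mu(\tau_n)$ has a limit $m^*$. In view of \eqref{eq:unif},
\begin{equation}\label{eq:frozen}
\mu(\tau_n)\to m^*\qquad\text{and}\qquad r(\tau_n,m^*)\to0 .
\end{equation}

\medskip\noindent\textit{Step b.} By Lemma \ref{lem:mix}, there are mixtures $\sigma_n$ of $\tau_n,\tau_{n+1},\dots$ that converge $\tP$-a.s.\ to some $\tau^*\in\tS$. By \eqref{eq:affine}, the numbers $r(\sigma_n,m^*)$ and $\int\varphi\,d\mu^i(\sigma_n)$ are convex combinations of the corresponding numbers for $\tau_k$, $k\ge n$. Hence \eqref{eq:frozen} yields
\begin{equation}\label{eq:mixed}
\mu(\sigma_n)\to m^*\qquad\text{and}\qquad r(\sigma_n,m^*)\to0 .
\end{equation}
Dominated convergence in \eqref{eq:mu} shows that $\mu(\sigma_n)\to\mu(\tau^*)$ as well. Therefore $m^*=\mu(\tau^*)$.

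\medskip\noindent\textit{Step c.} By a), almost every path of $R^{m^*}$ is continuous on $[0,T]$. This includes the point $t=+\infty$ when $T=+\infty$, because $\hat g$ is bounded. Moreover,
\[
\sup_{t\in[0,T]}|R^{m^*}_t|\le\|\hat g\|_\infty+\int_0^Te^{-\rho t}|h(t,m^*)|\,dt\in\mathbb{L}^1(\pr).
\]
Dominated convergence gives $J(\sigma_n,m^*)\to J(\tau^*,m^*)$, and so $r(\tau^*,m^*)=0$ by \eqref{eq:mixed}.
\end{proof}

\section{Existence of equilibria under semicontinuity in expectation}\label{sec:usc}

The continuity of the paths entered only in Step c. We now show that Assumption \ref{ass} is enough for that step, starting with a lemma on ordinary stopping times.

\begin{lemma}\label{lem:limsup}
Under Assumption \ref{ass}, let $m\in\M$ and let $(\theta_n)$ be a sequence in $\St$ with $\sum_nr(\theta_n,m)<+\infty$. Then $\limsup_n\theta_n\in\St$ and $r(\limsup_n\theta_n,m)=0$.
\end{lemma}

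\begin{proof}
We drop $m$ from the notation. For $\theta,\theta'\in\St$ we have $R_{\theta\vee\theta'}+R_{\theta\wedge\theta'}=R_\theta+R_{\theta'}$. Since $r(\theta\wedge\theta')\ge0$, it follows that
\[
r(\theta\vee\theta')\le r(\theta)+r(\theta').
\]
Furthermore, $r$ is lower semicontinuous along monotone sequences in $\St$, by Assumption \ref{ass}(i) for the terminal reward and by dominated convergence for the running reward. The stopping time $\eta_n:=\sup_{k\ge n}\theta_k$ is the increasing limit of $\theta_n\vee\dots\vee\theta_N$ as $N\to\infty$, so $r(\eta_n)\le\sum_{k\ge n}r(\theta_k)$. In turn, $\eta_n$ decreases to $\limsup_n\theta_n$, which is a stopping time because the filtration is right-continuous. Hence $r(\limsup_n\theta_n)\le\liminf_nr(\eta_n)=0$.
\end{proof}

\begin{theorem}\label{thm:general}
Under Assumption \ref{ass}, (P) and (C), the game has a strong randomized mean-field equilibrium.
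\end{theorem}

\begin{proof}
Steps a and b in the proof of Theorem \ref{thm:FP} provide $\sigma_n,\tau^*\in\tS$ and $m^*=\mu(\tau^*)$ such that $\sigma_n\to\tau^*$ $\tP$-a.s.\ and $r(\sigma_n,m^*)\to0$. Pass to a subsequence along which these regrets are summable. By \eqref{eq:J} and monotone convergence,
\[
\int_0^1\sum_nr\big(\sigma_n(\cdot,v),m^*\big)\,dv=\sum_nr(\sigma_n,m^*)<+\infty .
\]
Thus, for almost every $v$, the integrand is finite and, by Fubini's theorem, $\sigma_n(\cdot,v)\to\tau^*(\cdot,v)$ $\pr$-a.s. For such $v$, Lemma \ref{lem:limsup} gives $r(\tau^*(\cdot,v),m^*)=0$. Integrating in $v$, we obtain $r(\tau^*,m^*)=0$.
\end{proof}

\begin{remark}
Condition (C) holds as soon as the last two terms in hypothesis b) of Theorem \ref{thm:FP} tend to zero in expectation. Hence the hypotheses under which \cite[Theorem 3.4]{FP} obtains $\varepsilon$-equilibria already yield an exact randomized equilibrium.
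\end{remark}

\end{document}
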